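\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A_{i,t}}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{oss}[thm]{Remark}

\title{Strong coupling in the Cucker-Smale model with distributed time delay and communication failures:\\ a sharp threshold for the delay window}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Cucker-Smale model with all-to-all interaction, delays distributed over a window $[\tau_1,\tau_2]$, and communication failures described by one persistently exciting weight. The known flocking rate for this model is exponentially small in the coupling strength. We determine when this loss is real. Suppose that there are $N\ge3$ agents, that the influence function $\psi$ satisfies the usual heavy tail condition, and that $\tau_2/\tau_1$, which may vary in time, stays above a constant larger than $2$. Then flocking holds with a rate and a flock size that are uniform in $N$ and in the coupling strength, and the weight may even be unbounded. For constant delays and nonconstant $\psi$, an unbounded weight can prevent flocking if $N=2$ or $\tau_2\le2\tau_1$. If moreover $N\ge3$ and $\psi$ is bounded away from zero and maximal at the origin, the worst rate over weights bounded by $\kappa$ is of order $1$ for $\tau_2>2\tau_1$, is of order $(\ln\kappa)/\kappa$ for $\tau_2=2\tau_1$, and equals $\exp(-\kappa\psi(0)(\tau_1-\tau_2/2)+o(\kappa))$ for $\tau_2<2\tau_1$.
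\end{abstract}

\noindent\textbf{Keywords:} flocking; distributed time delay; communication failures; strong coupling; optimal decay rates.

\section{Introduction}

In the model of Cucker and Smale \cite{CS}, each agent steers its velocity towards those of the others, with an intensity that depends on their distance. If this intensity is nonincreasing and not integrable at infinity, the group stays bounded and the velocities align exponentially fast \cite{HaLiu}. A stronger coupling gives a faster alignment.

When information arrives with a delay, flocking persists for all bounded delays, constant \cite{Cartabia} or time-dependent \cite{Cont23}. Delays distributed over a time window have been studied, for instance, in \cite{ChoiPignotti,HM,Cicolani} and, for first-order models, in \cite{ContPign}. Another line of research allows the communication to be interrupted, subject to a Persistence Excitation Condition. We refer to \cite{BF,ABR} for models without delay and to \cite{CCP24,CCP26} for delayed ones.

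Our starting point is the work of Continelli \cite{Cont}, which combines communication failures with pointwise or distributed delays and proves exponential flocking at a rate independent of the number $N$ of agents. This rate is given by the same formula for both kinds of delay, and it is at most of order
\begin{equation}\label{oldrate}
T^{-1}e^{-K(2T+\bar\tau)}.
\end{equation}
Here $K$ is the supremum of the influence function, $\bar\tau$ bounds the delays and $T$ is the excitation time. Hence the estimate deteriorates exponentially as the coupling gets stronger. Factors of the same kind appear in the later estimates of \cite{Cicolani,CCP26}. It is natural to ask whether they come from the method or from the model.

We answer this question for the model with distributed delay of \cite[Section 4]{Cont}. The answer depends on the ratio between the longest delay $\tau_2$ and the shortest delay $\tau_1$. If $N\ge3$ and this ratio stays above a constant larger than $2$, then, under the remaining hypotheses of \cite{Cont}, the exponential factor can be removed altogether, and so can the upper bound on the communication weight (Theorem \ref{wide}). For constant delays and a nonconstant influence function, neither of the two restrictions can be relaxed (Theorem \ref{iff}). If in addition $N\ge3$ and the influence function is bounded away from zero and maximal at the origin, we find the order of the optimal rate above and at the threshold, and its exact exponent below it (Theorem \ref{rates}). Below the threshold the flock can also become exponentially large, for influence functions with a positive limit at infinity smaller than their value at the origin (Theorem \ref{size}). To our knowledge, the threshold has not been observed before.

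The number $2$ has a simple origin. A short and strong burst of communication resets each velocity to an average over the delay window. If the bursts are a time $P$ apart and $[\tau_1,\tau_2]\subset[P,2P]$, each burst restores the velocity produced two bursts earlier, so two different velocities can alternate. Such a $P$ exists exactly when $\tau_2\le2\tau_1$. The main task is to show that, above this threshold, no pattern of failures, delays and positions can sustain an oscillation.

Generalized diameters and their invariance property are taken from \cite{Cartabia,ContPign,Cont}, and our bound on the positions is a discrete form of the argument of \cite{HaLiu}. The new ingredients are a barrier lemma and a selection of suitable times by a density argument, in the spirit of the rising sun lemma of Riesz \cite{Riesz}. Two related phenomena are known for scalar equations. De Bruijn \cite{dB} showed that a pointwise delay with a growing coefficient can produce asymptotically periodic solutions. Bernard and Crauste \cite{BC} showed that, for autonomous linear equations with negative feedback, stability with a pointwise delay implies stability with any distributed delay of the same mean.

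Section \ref{form} contains the model and the statements. In Section \ref{secwide} we prove the uniform flocking estimate. Section \ref{seclower} bounds the rate from below for constant delays. In Section \ref{secex} we construct slowly aligning solutions and complete the proofs.

\section{Problem formulation}\label{form}

Let $x_i(t),v_i(t)\in\R^d$, $i=1,\dots,N$, be the positions and velocities of $N\ge2$ agents. The delays $\tau_1,\tau_2$ are continuous functions with $0\le\tau_1(t)<\tau_2(t)\le\bar\tau$, and
$$W(t):=[t-\tau_2(t),\,t-\tau_1(t)]$$
is the \emph{window} at time $t$. As in \cite[Section 4]{Cont}, for $t>0$ we consider
\begin{equation}\label{model}
\begin{cases}
\dot x_i(t)=v_i(t),\\[1mm]
\displaystyle \dot v_i(t)=\frac{\alpha(t)}{(N-1)h(t)}\sum_{j\ne i}\int_{W(t)}\beta(t-s)\,\psi(|x_i(t)-x_j(s)|)\,(v_j(s)-v_i(t))\,ds,
\end{cases}
\end{equation}
with continuous initial data on $[-\bar\tau,0]$. Here $\beta:[0,\bar\tau]\to(0,\infty)$ is continuous, $h(t):=\int_{\tau_1(t)}^{\tau_2(t)}\beta$, and $\psi:[0,\infty)\to(0,\infty)$ is bounded and continuous. We set
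$$K:=\sup\psi,\qquad \phi(r):=\min_{[0,r]}\psi,\qquad B:=\frac{\max\beta}{\min\beta}.$$
The weight $\alpha:[0,\infty)\to[0,\infty)$ is locally integrable. For given $T\ge\bar\tau$ and $\tilde\alpha>0$, it satisfies the Persistence Excitation Condition
\begin{equation}\tag{PE}\label{PE}
\int_t^{t+T}\alpha(s)\,ds\ge\tilde\alpha,\qquad\forall t\ge0.
\end{equation}
Unlike \cite{Cont}, we do not require $\alpha\le1$. A weight bounded by $\kappa$ corresponds to a weight bounded by $1$ and the influence function $\kappa\psi$.

Solutions are meant in the sense of Carath\'eodory. They exist \cite{HVL}, and they are global by Lemma \ref{inv} below. Uniqueness will not be needed. We use the diameters
$$d_X(t):=\max_{i,j}|x_i(t)-x_j(t)|,\qquad d_V(t):=\max_{i,j}|v_i(t)-v_j(t)|,$$
$$F(t):=\max_{i,j}\ \max_{r,s\in[t-\bar\tau,t]}|v_i(r)-v_j(s)|,$$
and the constants $F_0:=F(0)$ and
$$R_0:=d_X(0)+\bar\tau\max_j\max_{s\in[-\bar\tau,0]}|v_j(s)|+\max_j\max_{s\in[-\bar\tau,0]}|x_j(s)-x_j(0)|.$$

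\begin{defn}
A solution \emph{flocks} if $d_X$ is bounded and $d_V(t)\to0$ as $t\to\infty$.
\end{defn}

The heavy tail condition of \cite{Cont} is
\begin{equation}\label{tail}
\int_0^\infty\phi(r)\,dr=\infty .
\end{equation}
We begin with the uniform estimate.

\begin{thm}\label{wide}
Let $N\ge3$. Assume \eqref{PE}, \eqref{tail} and, for some $\eta\in(0,\frac12]$,
\begin{equation}\label{ratio}
\tau_1(t)\le\Big(\frac12-\eta\Big)\tau_2(t),\qquad\forall t\ge0 .
\end{equation}
Define $L$, $c_0$ and $d^*$ by
$$L:=\frac{4T}{\eta},\qquad c_0:=\frac{\min\{1/2,K\tilde\alpha\}}{128B^2K},\qquad c_0\int_{R_0+LF_0}^{d^*}\phi(r)\,dr=LF_0 .$$
Then every solution to \eqref{model} satisfies, for all $t\ge0$,
$$d_X(t)\le d^*,\qquad d_V(t)\le F(t)\le 2F_0e^{-\mu t},\qquad\text{where }\ \mu:=\frac{c_0\,\phi(d^*)}{L}.$$
\end{thm}

\begin{oss}
The constants involve neither $N$ nor an upper bound on $\alpha$. If $\psi$ is replaced by $\kappa\psi$ with $\kappa\ge1$, the product $c_0\phi$ does not decrease. Thus $d^*$ does not increase and $\mu$ does not decrease, in contrast with \eqref{oldrate}.
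\end{oss}

In the remaining statements \emph{the delays are constant}, $\bar\tau=\tau_2$, the numbers $T\ge\tau_2$ and $\tilde\alpha>0$ are fixed, and
$$\Delta:=\tau_1-\frac{\tau_2}{2}.$$

\begin{thm}\label{iff}
Let the delays be constant, and let $\psi$ be nonconstant and satisfy \eqref{tail}. All solutions to \eqref{model} flock, for all locally integrable weights satisfying \eqref{PE}, if and only if $N\ge3$ and $\tau_2>2\tau_1$.
\end{thm}

We call a weight \emph{$\kappa$-admissible} if it satisfies \eqref{PE} and $0\le\alpha\le\kappa$. The optimal rate $\mu(\kappa)$ is the supremum of the numbers $\mu\ge0$ such that
\begin{equation}\label{optimal}
d_V(t)\le2F_0e^{-\mu t},\qquad\forall t\ge0,
\end{equation}
for all $\kappa$-admissible weights and all solutions.

\begin{thm}\label{rates}
Let the delays be constant and $N\ge3$. Let $\psi$ be nonconstant, with $\inf\psi>0$ and $\psi(0)=K$.
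\begin{itemize}
\item[(i)] Let $\tau_2\ge2\tau_1$ and $\eta:=\frac12-\tau_1/\tau_2$. There are $c,C,\kappa_0>0$, independent of $N$ and $\tau_1$, such that
$$c\Big(\eta+\frac{\ln\kappa}{\kappa}\Big)\le\mu(\kappa)\le C\Big(\eta+\frac{\ln\kappa}{\kappa}\Big),\qquad\forall\kappa\ge\kappa_0 .$$
\item[(ii)] If $\tau_2<2\tau_1$, then
$$\lim_{\kappa\to\infty}\frac{\ln\mu(\kappa)}{\kappa}=-K\Big(\tau_1-\frac{\tau_2}2\Big).$$
\end{itemize}
\end{thm}

In particular, the linear dependence on $\eta$ in Theorem \ref{wide} is optimal. The last result concerns the positions.

\begin{thm}\label{size}
Let the delays be constant with $\tau_2<2\tau_1$, let $N\ge3$, and assume that $\psi(r)\to\psi_\infty\in(0,\psi(0))$ as $r\to\infty$. For every $c<\psi_\infty\Delta$ there is an initial datum, independent of $\kappa$, such that for all large $\kappa$ some $\kappa$-admissible weight admits a solution with this datum and
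$$\sup_{t\ge0}d_X(t)\ge e^{c\kappa}.$$
Conversely, there is $C>0$ such that, for large $\kappa$, all solutions with $\kappa$-admissible weights satisfy $\sup_{t\ge0}d_X(t)\le d_X(0)+CF_0\,\kappa e^{\kappa K\Delta}$.
\end{thm}

\begin{oss}
Constant influence functions have to be excluded. For them, the differences $v_i-v_j$ solve a closed equation in which the delayed term carries the factor $1/(N-1)$. If $N\ge3$, these differences decay for every window.
\end{oss}

\section{The model with a wide delay window}\label{secwide}

We first collect some facts about scalar projections of a fixed solution. Then we prove a contraction estimate for $F$ and deduce Theorem \ref{wide}. The Lebesgue measure of a set $E$ is denoted by $|E|$.

\subsection{Preliminary lemmas}

A \emph{component} of the solution is a family $u=(u_i)_i$ of the form $u_i=\langle v_i,\nu\rangle+c$, with $\nu\in\R^d$ and $c\in\R$. Inequalities for $u$ are meant for all $u_i$. Put
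$$\A[g_j(s)]:=\frac1{(N-1)|W(t)|}\sum_{j\ne i}\int_{W(t)}g_j(s)\,ds,\qquad
a_{ij}(t,s):=\frac{|W(t)|\beta(t-s)}{h(t)}\,\psi(|x_i(t)-x_j(s)|),$$
and $a_i(t):=\A[a_{ij}]$. Every component solves
\begin{equation}\label{lin}
\dot u_i+\alpha a_iu_i=\alpha\,\A[a_{ij}u_j(s)].
\end{equation}
The number $a_i(t)$ is a weighted mean of the values $\psi(|x_i(t)-x_j(s)|)$. We have
\begin{equation}\label{coef}
a_i\le K,\qquad B^{-1}\psi(|x_i(t)-x_j(s)|)\le a_{ij}(t,s)\le BK .
\end{equation}

The first lemma is the invariance property of \cite{Cont}. We include a proof that covers unbounded weights.

\begin{lem}\label{inv}
Let $S\ge0$. If a component is nonnegative on $[S-\bar\tau,S]$, it is nonnegative on $[S-\bar\tau,\infty)$.
\end{lem}
\begin{proof}
Let $z(t)$ be the maximum of the negative parts of the $u_j$ on $[S-\bar\tau,t]$. The right-hand side of \eqref{lin} is at least $-K\alpha z$. Hence $z(t)\le K\int_S^t\alpha z$, and $z\equiv0$ by Gronwall's lemma.
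\end{proof}

Thus the velocities stay in the convex hull of their values on $[S-\bar\tau,S]$. In particular $F$ is nonincreasing, and the speeds never exceed their initial maximum. By the triangle inequality,
\begin{equation}\label{dist}
|x_i(t)-x_j(s)|\le R_0+\int_0^tF(r)\,dr,\qquad\forall t\ge0,\ s\in[t-\bar\tau,t].
\end{equation}

\begin{oss}\label{reduction}
Let $0\le S<S'$. In order to prove $F(S')\le(1-\gamma)F(S)$, it suffices to show the following: for every component with $0\le u\le1$ on $[S-\bar\tau,\infty)$, either $u\ge\gamma$ or $1-u\ge\gamma$ on $[S'-\bar\tau,\infty)$. Indeed, one applies this to the normalized projection of the velocities on an arbitrary direction.
\end{oss}

With a component we associate the function and the closed set
$$f_u(r):=\min_i\frac1{N-1}\sum_{j\ne i}u_j(r),\qquad E_u:=\Big\{r:\frac1N\sum_ju_j(r)\ge\frac12\Big\}.$$
Every time belongs to $E_u$ or to $E_{1-u}$. If $N\ge3$, $r\in E_u$ and $u(r)\le1$, then
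\begin{equation}\label{quarter}
f_u(r)\ge\frac{N/2-1}{N-1}\ge\frac14 .
\end{equation}
Suppose that $u\ge0$ on $[S-\bar\tau,\infty)$. At almost every time $t\ge S$ at which all $a_{ij}(t,\cdot)\ge\rho K$, equation \eqref{lin} gives
\begin{equation}\label{diff}
\dot u_i\ge K\alpha\Big(\frac{\rho}{|W(t)|}\int_{W(t)}f_u-u_i\Big).
\end{equation}
Taking $\rho=0$, we find
\begin{equation}\label{decay}
f_u(t)\ge f_u(r)\exp\Big(-K\int_r^t\alpha\Big),\qquad\forall t\ge r\ge S.
\end{equation}
Using \eqref{decay} over intervals of length comparable to $T$ leads to factors like \eqref{oldrate}. The next notion allows us to avoid this.

\begin{defn}
Let $\delta>0$. A time $s\ge0$ is a \emph{$\delta$-anchor} for a component $u$ if $u\ge0$ on $[s-\bar\tau,\infty)$, $f_u(s)\ge\delta$, and
\begin{equation}\label{anchor}
\int_{W(t)\cap(-\infty,s]}(f_u(r)-\delta)\,dr\ge0,\qquad\forall t\ge s .
\end{equation}
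\end{defn}

From now on, $\omega:=\min\{1/2,K\tilde\alpha\}$.

\begin{lem}\label{barrier}
Let $s$ be a $\delta$-anchor for $u$, and assume that all $a_{ij}(t,\cdot)\ge\rho K$ for $t\in[s,s+2T]$. Then
$$u\ge\lambda:=\frac{\rho\,\omega\,\delta}{4B}\qquad\text{on }[s+T,\infty).$$
\end{lem}
\begin{proof}
By \eqref{PE}, there is $s_1\in(s,s+T]$ with $K\int_s^{s_1}\alpha=\omega$. By \eqref{decay}, $f_u\ge\delta/2$ on $[s,s_1]$. Together with \eqref{anchor}, this yields
\begin{equation}\label{anchor2}
\int_{W(t)\cap(-\infty,s_1]}\Big(f_u-\frac\delta2\Big)\ge0,\qquad\forall t\ge s .
\end{equation}
For $t\in[s,s_1]$ the domain of integration is the whole window. So \eqref{diff} gives $\dot u_i\ge K\alpha(\rho\delta/2-u_i)$, and
$$u_i(s_1)\ge\frac{\rho\delta}{2}(1-e^{-\omega})\ge\frac{\rho\delta\omega}4\ge\lambda .$$
For $t\in[s_1,s+2T]$ we write
$$\frac{d}{dt}(u_i-\lambda)+\alpha a_i(u_i-\lambda)=\alpha\,\A[a_{ij}(u_j-\lambda)]$$
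and split the window at $s_1$. Let $p$ be the fraction of $W(t)$ lying before $s_1$. By \eqref{anchor2} and \eqref{coef}, this part contributes at least $p(\rho K\delta/2-BK\lambda)\ge0$ to the average. The other part contributes at least $-Kz(t)$, where
$$z(t):=\max_j\max_{r\in[s_1,t]}(\lambda-u_j(r))_+ .$$
Hence $z(t)\le K\int_{s_1}^t\alpha z$, and $z=0$ on $[s_1,s+2T]$. This interval has length at least $T\ge\bar\tau$, so Lemma \ref{inv} extends the bound to all later times.
\end{proof}

\subsection{Flocking estimate}

Condition \eqref{ratio} guarantees that there are many anchors.

\begin{prop}\label{contraction}
Assume $N\ge3$ and \eqref{ratio}. Let $S\ge0$ and $\rho\in(0,1]$, and suppose that all $a_{ij}(t,\cdot)\ge\rho K$ for $t\in[S,S+L]$. Then
$$F(S+L)\le\Big(1-\frac{\rho\,\omega}{128B}\Big)F(S).$$
\end{prop}
\begin{proof}
Let $u$ be as in Remark \ref{reduction}. Set $q:=\frac12-\eta$, $n:=\lceil2/\eta\rceil$ and $t_k:=S+kT$. Note that $t_{n+2}\le S+L$. Replacing $u$ by $1-u$ if necessary, we may assume that $E:=E_u$ fills at least half of $[t_0,t_n]$. For $t\ge S-\bar\tau$ define
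$$G(t):=\int_S^t(\mathbf 1_E-q),\qquad G^*(t):=\max_{[S-\bar\tau,t]}G,\qquad\sigma_k:=\frac{G^*(t_{k+1})-G^*(t_k)}{2T}\in\Big[0,\frac12\Big].$$
Since $G^*(t_0)\le q\bar\tau\le T/2$ and $G^*(t_n)\ge\eta nT\ge2T$, we have
\begin{equation}\label{sum}
\sum_{k=0}^{n-1}\sigma_k\ge\frac34 .
\end{equation}

\emph{Step 1. If $\sigma_k>0$, there is $s\in E\cap[t_k,t_{k+1}]$ such that}
\begin{equation}\label{record}
|E\cap[a,s]|\ge(q+\sigma_k)(s-a),\qquad\forall a\in[s-\bar\tau,s].
\end{equation}
On $[t_k-\bar\tau,t_k]$, the function $G(r)-\sigma_kr$ is at most
$$G^*(t_k)-\sigma_k(t_k-T)=G^*(t_{k+1})-\sigma_kt_{k+1}.$$
It is at least this large at a point of $[t_k,t_{k+1}]$ where $G=G^*(t_{k+1})$. Such a point exists because $\sigma_k>0$. Therefore the maximum of $G(r)-\sigma_kr$ over $[t_k-\bar\tau,t_{k+1}]$ is attained at some $s\in[t_k,t_{k+1}]$, which gives \eqref{record}. Since $E$ is closed, \eqref{record} implies $s\in E$.

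\emph{Step 2. For this $s$ and every $t\ge s$, the set $E$ fills at least a fraction $\sigma_k$ of $W(t)\cap(-\infty,s]$.}
We may assume $a:=t-\tau_2(t)<s$. The intersection is $[a,b]$, with $b:=\min\{t-\tau_1(t),s\}$. By \eqref{ratio},
$$s-b=\big(\tau_1(t)-(t-s)\big)_+\le q\big(\tau_2(t)-(t-s)\big)=q(s-a).$$
Thus \eqref{record} yields $|E\cap[a,b]|\ge\sigma_k(s-a)\ge\sigma_k(b-a)$.

\emph{Step 3. Iteration.}
Let $k\le n-1$, and suppose that $u\ge\ell$ on $[t_k-\bar\tau,\infty)$ with $0\le\ell\le1/8$. On this half-line $f_{u-\ell}\ge\frac18\mathbf 1_E$, by \eqref{quarter}. If $\sigma_k>0$, Steps 1 and 2 show that $s$ is a $(\sigma_k/8)$-anchor for $u-\ell$. By Lemma \ref{barrier},
$$u\ge\ell+\frac{\rho\omega\sigma_k}{32B}\qquad\text{on }[t_{k+2},\infty)\supset[t_{k+3}-\bar\tau,\infty).$$
This is trivially true also if $\sigma_k=0$. By \eqref{sum}, the $\sigma_k$ add up to at least $1/4$ along one of the three residue classes of $k$ modulo $3$. We iterate along this class, starting from $\ell=0$ and stopping if the lower bound exceeds $1/8$. In either case $u\ge\rho\omega/(128B)$ on $[t_{n+1},\infty)$. Since $t_{n+1}\le S+L-\bar\tau$, Remark \ref{reduction} concludes the proof.
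\end{proof}

The gain is linear in $\rho$. This is what allows us to keep condition \eqref{tail}.

\begin{proof}[Proof of Theorem \ref{wide}]
Let $F_k:=F(kL)$ and $R_k:=R_0+L\sum_{l<k}F_l$. By \eqref{dist} and \eqref{coef}, Proposition \ref{contraction} applies with $S=kL$ and $\rho=\phi(R_{k+1})/(BK)$. It gives
\begin{equation}\label{step}
F_{k+1}\le\big(1-c_0\phi(R_{k+1})\big)F_k .
\end{equation}
Since $F$ and $\phi$ are nonincreasing,
$$L(F_k-F_{k+1})\ge c_0\phi(R_{k+1})\,LF_{k+1}\ge c_0\int_{R_{k+1}}^{R_{k+2}}\phi .$$
Summing over $k$ and recalling that $R_1=R_0+LF_0$, we get $R_k\le d^*$ for all $k$. Hence $d_X\le d^*$ by \eqref{dist}. Now \eqref{step} gives $F(t)\le F_0e^{-\mu L\lfloor t/L\rfloor}\le2F_0e^{-\mu t}$, because $\mu L\le1/256$.
\end{proof}

\section{Decay estimates for constant time delays}\label{seclower}

In this section and the next, the delays are constant and $w:=\tau_2-\tau_1$. When the weight is bounded, anchors can be found for every window.

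\begin{prop}\label{lower}
Let $N\ge3$ and $\inf\psi>0$. There are $c,\kappa_0>0$, independent of $N$, such that for $\kappa\ge\kappa_0$
$$\mu(\kappa)\ge c\,\frac{\ln\kappa}{\kappa}\quad\text{if }\Delta\le0,\qquad\qquad\mu(\kappa)\ge\frac c\kappa\,e^{-\kappa K\Delta}\quad\text{if }\Delta>0 .$$
For $\Delta\le0$, the constants are also independent of $\tau_1$.
\end{prop}
\begin{proof}
Let $\rho:=\inf\psi/(BK)$, so that $a_{ij}\ge\rho K$ at all times. Fix $S\ge0$ and $u$ as in Remark \ref{reduction}, and put $\tilde u:=1-u$. We will find a $\delta$-anchor in $[S,S+4T]$ for $u$ or for $\tilde u$, with $\delta\le1$ of the order claimed for $\mu(\kappa)$. Lemma \ref{barrier} then gives $F(S+6T)\le(1-\gamma)F(S)$ for all $S$, with $\gamma\le1/2$ of the same order. This implies \eqref{optimal} with $\mu=\gamma/(6T)$.

\medskip
\emph{Part 1: $\Delta\le0$.} Here $w\ge\tau_2/2\ge\tau_1$. Let $y:=\ln\kappa/(8\kappa K)$. For large $\kappa$, we have $4y\le w$ and $e^{-4\kappa Ky}=\kappa^{-1/2}\ge y/w$.

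\emph{Case I.} Assume that $|W(t)\setminus E_u|\ge y$ for all $t\in[S+T,S+3T]$. By \eqref{quarter}, the mean of $f_{\tilde u}$ over these windows is at least $y/(4w)$. Then \eqref{diff} and \eqref{PE} give
$$\tilde u\ge\delta:=\frac{\rho y}{4w}(1-e^{-K\tilde\alpha})\qquad\text{on }[S+2T,S+3T].$$
So $S+3T$ is a $\delta$-anchor for $\tilde u$.

\emph{Case II.} Otherwise there is $[p,p+w]\subset[S,S+3T]$ with $|[p,p+w]\setminus E_u|<y$. Let $s_0$ maximize $H(r):=|E_u\cap[p,r]|-(r-p)/2$ on $[p,p+w]$. From $(s_0-p)/2\ge H(s_0)\ge H(p+w)>w/2-y$ we get $s_0>p+w-2y$. Moreover,
\begin{equation}\label{half}
|E_u\cap[a,s_0]|\ge\frac{s_0-a}2,\qquad\forall a\in[p,s_0],
\end{equation}
and so $s_0\in E_u$. We claim that $s:=s_0+4y$ is a $\delta$-anchor for $u$, with $\delta:=y/(4w)\le1/8$.

By \eqref{quarter} and \eqref{decay}, $f_u\ge\frac14e^{-4\kappa Ky}\ge\delta$ on $[s_0,s]$. Let $t\ge s$ and $W(t)=[a,a+w]$. Then $a+w=t-\tau_1\ge s-w>p+2y$. If $a\le p$, the set $W(t)\cap(-\infty,s]$ contains $[p,p+2y]$, over which the integral of $f_u$ is at least $y/4=\delta w$. If $a>p$, this set consists of a subset of $[s_0,s]$ and, when $a<s_0$, of the interval $[a,s_0]$. On the latter the mean of $f_u$ is at least $1/8$, by \eqref{half}. In both situations \eqref{anchor} holds.

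\medskip
\emph{Part 2: $\Delta>0$.} Let $P:=\tau_2/2=w+\Delta$ and $y:=1/(\kappa K)$, with $\kappa$ so large that $y<w$.

\emph{Case I.} Assume that $E_u$ contains an interval $[p,p+P]\subset[S,S+3T]$. Put
$$s:=p+P+\Delta+y=p+\tau_1+y,\qquad\delta:=\frac{y}{4w}e^{-\kappa K(\Delta+y)}.$$
By \eqref{quarter} and \eqref{decay}, $f_u\ge\delta$ on $[p,s]$. For $t\ge s$, the window $W(t)$ either lies in $[p,\infty)$ or contains $[p,p+y]$, over which the integral of $f_u$ is at least $y/4\ge\delta w$. So $s$ is a $\delta$-anchor for $u$.

\emph{Case II.} Otherwise $E_{\tilde u}$ meets every closed interval of length $P$ in $[S,S+3T]$. Let $D:=(E_{\tilde u}\cap[S,\infty))+\tau_1+y$. Call the times in $D+[0,w-y]$ \emph{good}, and the others \emph{bad}. The window of a good time contains an interval $[r,r+y]$ with $r\in E_{\tilde u}$ and $r\ge S$. On it $f_{\tilde u}\ge1/(4e)\ge1/12$. Hence, by \eqref{diff}, each of the means $M_i:=\frac1{N-1}\sum_{j\ne i}\tilde u_j$ satisfies
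\begin{equation}\label{good}
\dot M_i\ge K\alpha\,(g\,\mathbf 1_{\rm good}-M_i)\quad\text{on }[S,\infty),\qquad g:=\frac{\rho y}{12w}.
\end{equation}

Fix $t\in[S+2T,S+3T]$. We claim that the set $J$ of bad times in $[t-P,t]$ has measure at most $P-(w-y)=\Delta+y$. This is clear if $[t-P,t]$ contains an interval $z+[0,w-y]$ with $z\in D$. If it does not, no good time lies between two points of $J$, so $J$ is empty or an interval. In the latter case $J-[0,w-y]$ is a subinterval of $[t-2P,t]$ that misses $D$. But $D$ meets every closed subinterval of $[t-2P,t]$ of length $P$. Therefore $|J|+w-y\le P$, as claimed.

Now pick $r\in E_{\tilde u}\cap[t-P,t]$, so that $M_i(r)\ge1/4\ge g$. The function $t'\mapsto g\exp(-K\int_r^{t'}\alpha\mathbf 1_{\rm bad})$ satisfies the inequality opposite to \eqref{good}. By comparison, $f_{\tilde u}(t)\ge\delta:=ge^{-\kappa K(\Delta+y)}$. This holds for all $t\in[S+2T,S+3T]$, so $S+3T$ is a $\delta$-anchor for $\tilde u$.

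In both cases $\delta$ is of order $\kappa^{-1}e^{-\kappa K\Delta}$, since $\kappa Ky=1$.
\end{proof}

\section{Slowly aligning solutions}\label{secex}

\subsection{Preliminary lemmas}

All our solutions move along a line, so we may take $d=1$. We write $v_i=\varepsilon u_i$, with $\varepsilon>0$. The initial values of $u$ will have minimum $0$ and maximum $1$. Thus $F_0=\varepsilon$, and $0\le u\le1$ at all times. Fix $r_0>0$ with $\psi(r_0)\ne\psi(0)$, and let
$$x_1(0)=-r_0,\qquad x_2(0)=\dots=x_N(0)=0,\qquad\dot x_i=v_i\ \text{ on }[-\tau_2,0].$$
Fix also $\iota$ with $0<\iota\le\frac18\min\{|\psi(0)-\psi(r_0)|,\psi(0),\psi(r_0)\}$, and set
$$k:=\min\{\psi(0),\psi(r_0)\}-\iota,\qquad\chi:=\frac{|\psi(0)-\psi(r_0)|}{12eK},\qquad C_0:=\frac{BK}{kw}.$$
We work at times $t$ at which
\begin{equation}\tag{R}\label{R}
\big|\psi(|x_i(t)-x_j(s)|)-\psi(|x_i(0)-x_j(0)|)\big|\le\iota,\qquad\forall i\ne j,\ s\in W(t).
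\end{equation}
By the continuity of $\psi$, there is $r_1>0$ such that \eqref{R} holds whenever
\begin{equation}\label{small}
\varepsilon(\tau_2+Z(t))\le r_1,\qquad Z(t):=\max_{i,j}\Big|\int_0^t(u_i-u_j)\Big|.
\end{equation}
Since $Z(t)\le t$, \emph{condition \eqref{R} holds on any prescribed bounded interval if $\varepsilon$ is small enough.}

With $\pi_{ij}:=a_{ij}/a_i$, equation \eqref{lin} reads
\begin{equation}\label{relax}
\dot u_i=\alpha a_i(\bar u_i-u_i),\qquad\bar u_i(t):=\A[\pi_{ij}u_j(s)],\qquad\A[\pi_{ij}]=1 .
\end{equation}
Under \eqref{R} we have, for every function $g\ge0$,
\begin{equation}\label{dens}
k\le a_i\le K,\qquad\pi_{ij}\ge\pi_0:=\frac{k}{BK},\qquad\A[\pi_{ij}g(s)]\le C_0\int_{W(t)}g .
\end{equation}
Moreover, $a_1$ is within $\iota$ of $\psi(r_0)$, and $a_2$ is within $\iota$ of $((N-2)\psi(0)+\psi(r_0))/(N-1)$. So, if $N\ge3$, there are constants $0<k_1<k_2\le K$ with
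$$k_2-k_1\ge\tfrac14|\psi(0)-\psi(r_0)|=3eK\chi$$
such that one of the agents $1,2$, the \emph{slow} one, has $a_i\le k_1$, while the other, the \emph{fast} one, has $a_i\ge k_2$. If $\psi(r_0)<\psi(0)$, the slow agent is agent $1$. The next lemma turns a collective change of velocity into a velocity difference.

\begin{lem}\label{lag}
Let $N\ge3$, $\xi\in\{0,1\}$ and $p\in[0,1]$. Assume that \eqref{R} holds on $[t_0,t]$ and that $A:=K\int_{t_0}^t\alpha\le1$. Assume also, for $i=1,2$, that $|u_i(t_0)-\xi|\ge1-p$ and that $|\bar u_i-\xi|\le p$ on $[t_0,t]$. Then
$$|u_{\rm slow}(t)-\xi|-|u_{\rm fast}(t)-\xi|\ge3\chi A-2p .$$
\end{lem}
\begin{proof}
By \eqref{relax}, the first modulus is at least $(1-p)e^{-k_1A/K}$ and the second is at most $p+e^{-k_2A/K}$. Finally, $e^{-k_1A/K}-e^{-k_2A/K}\ge(k_2-k_1)A/(eK)\ge3\chi A$.
\end{proof}

\subsection{Short bursts of communication}

We introduce numbers $m,\zeta$ and targets $\xi_{i,n}\in\{0,1\}$ by
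$$\begin{array}{llll}
m:=1,&\quad\zeta:=0,&\quad\xi_{i,n}:=(n+i)\bmod2,&\quad\text{if }N=2,\\
m:=2,&\quad\zeta:=\max\{0,-\Delta\},&\quad\xi_{i,n}:=n\bmod2,&\quad\text{if }N\ge3 .
\end{array}$$
In both cases $\xi_{j,n-m}=\xi_{i,n}$ for $j\ne i$. Let $P:=\tau_2/m$. Take a nonincreasing sequence $b_n\in(0,P)$ and a nondecreasing sequence $\kappa_n$, $n\ge0$, with $\kappa_nb_n\ge\max\{\tilde\alpha,1/K\}$. For $n<0$ put $b_n:=b_0$. We set
$$\alpha:=\kappa_n\ \text{ on the $n$-th \emph{burst} }[nP,nP+b_n],\quad n\ge0,\qquad\alpha:=0\ \text{ elsewhere}.$$
For $r\in[0,P]$, the integral of $\alpha$ over $[nP+r,(n+1)P+r]$ is
$$\kappa_n(b_n-r)_++\kappa_{n+1}\min\{r,b_{n+1}\}\ge\tilde\alpha,$$
so \eqref{PE} holds.

On the $n$-th \emph{plateau} $[nP+b_n,(n+1)P]$, the function $u_i$ has a constant value $y_{i,n}$. We choose initial data for which this is true also for $-m\le n<0$, with $y_{i,n}=\xi_{i,n}$. For $N=2$ they are constant. For $N\ge3$ they vanish on $[-2P,-P]$, equal $1$ on $[-P+b_0,0]$, and are affine in between. Finally, put
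$$\ell_n:=C_0(2b_{n-m}+\zeta)+e^{-k\kappa_nb_n}.$$

\begin{lem}\label{short}
Let $n\ge0$, and assume \eqref{R} on $[0,(n+1)P]$.
\begin{itemize}
\item[(a)] The value $y_{i,n}$ is within $\ell_n$ of an average of the numbers $\A[\pi_{ij}y_{j,n-m}]$, with $t$ in the $n$-th burst.
\item[(b)] If $\ell_0+\dots+\ell_n\le\chi$, then $d_V(t)\ge\chi F_0$ at some time $t$ of the $n$-th burst.
\end{itemize}
\end{lem}
\begin{proof}
During the $n$-th burst, $W(t)\subset[(n-m)P,(n-m+1)P+b_n+\zeta]$. So the part of $W(t)$ outside the plateau $n-m$ has measure at most $2b_{n-m}+\zeta$. By \eqref{dens},
\begin{equation}\label{input}
\big|\bar u_i(t)-\A[\pi_{ij}y_{j,n-m}]\big|\le C_0(2b_{n-m}+\zeta).
\end{equation}
By \eqref{relax}, $y_{i,n}$ is a convex combination of $u_i(nP)$, with coefficient at most $e^{-k\kappa_nb_n}$, and of an average of $\bar u_i$ over the burst. This proves (a).

By induction, (a) gives $|y_{i,l}-\xi_{i,l}|\le\ell_0+\dots+\ell_l$ for $0\le l\le n$. Under the assumption of (b) we get $|u_i(nP)-\xi_{i,n}|\ge1-\chi$ and, by \eqref{input}, $|\bar u_i-\xi_{i,n}|\le\chi$ during the burst. If $N=2$, then $|u_1(nP)-u_2(nP)|\ge1-2\chi\ge\chi$. If $N\ge3$, we apply Lemma \ref{lag} on $[nP,nP+1/(\kappa_nK)]$, with $p=\chi$ and $A=1$.
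\end{proof}

\begin{proof}[Proof of Theorem \ref{iff}]
Sufficiency follows from Theorem \ref{wide}. Suppose now that $N=2$ or $\tau_2\le2\tau_1$, so that $\zeta=0$. Take $b_n:=2^{-n}b$ and $\kappa_n:=(n+1)/(b\,b_n)$. For small $b>0$ these sequences are allowed, and $\sum_{n\ge0}\ell_n\le\chi$. It remains to choose $\varepsilon$ so that \eqref{R} holds at all times. Lemma \ref{short}(b) will then give $\limsup_{t\to\infty}d_V(t)>0$.

We claim that, if \eqref{R} holds on $[0,nP]$, then $Z(nP)\le C_1$, with $C_1$ independent of $n$ and $\varepsilon$. Since $\sum b_l=2b$, it suffices to bound the sums $\sum_{l=0}^{n-1}(y_{i,l}-y_{j,l})$.

If $N=2$, put $Y_l:=y_{1,l}-y_{2,l}$. Lemma \ref{short}(a) gives $|Y_l+Y_{l-1}|\le2\ell_l$. Grouping the terms in pairs, we obtain $|\sum_{l<n}Y_l|\le1+2\chi$.

If $N\ge3$, put $\Omega_l:=\max_{i,j}|y_{i,l}-y_{j,l}|$, so that $\Omega_{-2}=\Omega_{-1}=0$. By \eqref{dens},
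$$\A[\pi_{ij}y_{j,l-2}]=\frac{\pi_0}{N-1}\sum_{j\ne i}y_{j,l-2}+(1-\pi_0)\,y',$$
where $y'$ is a convex combination of the $y_{j,l-2}$. As $i$ varies, the first term changes by at most $\pi_0\Omega_{l-2}/2$. So Lemma \ref{short}(a) gives $\Omega_l\le(1-\pi_0/2)\Omega_{l-2}+2\ell_l$, whence $\sum_{l<n}\Omega_l\le4\chi/\pi_0$. The claim is proved.

Choose $\varepsilon$ with $\varepsilon(\tau_2+C_1+P)\le r_1$. If \eqref{R} holds on $[0,nP]$, then $Z\le C_1+P$ on $[nP,(n+1)P]$, and \eqref{R} holds there by \eqref{small}. By induction it holds at all times.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rates}(i)]
The lower bound follows from Proposition \ref{lower} and, for $\eta>0$, from Theorem \ref{wide} with $\phi\ge\inf\psi$.

For the upper bound, take $\kappa_n:=\kappa$ and $b_n:=\ln\kappa/(k\kappa)$, which is allowed for large $\kappa$. Here $\zeta=\eta\tau_2$ and $w\ge\tau_2/2$. So all the $\ell_n$ are equal to a number $\ell\le C(\eta+\kappa^{-1}\ln\kappa)$, with $C$ independent of $N$ and $\tau_1$. It suffices to bound $\mu(\kappa)$ by a constant multiple of $\ell$.

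If $\ell\le\chi/4$, let $n:=\lfloor\chi/\ell\rfloor-1\ge\chi/(2\ell)$, and take $\varepsilon$ so small that \eqref{R} holds on $[0,(n+1)P]$. Comparing Lemma \ref{short}(b) with \eqref{optimal}, we get
$$\mu(\kappa)\le\frac{\ln(2/\chi)}{nP}\le\frac{2\ln(2/\chi)}{\chi P}\,\ell .$$
If $\ell>\chi/4$, we use instead the weight equal to $0$ on $[0,T/2]$ and to $\kappa$ afterwards, with distinct constant initial velocities. Then $d_V(T/2)=F_0$, so $\mu(\kappa)\le(2\ln2)/T\le8\ell/(\chi T)$.
\end{proof}

\subsection{Long bursts of communication}

Let $N\ge3$, $\Delta>0$ and $\psi(r_0)<\psi(0)$. Keep $P=\tau_2/2$ and $\xi_n:=n\bmod2$. Fix $k'\in(0,k)$ and $\theta\in(0,\Delta/2]$ with $C_0\theta\le\chi/4$, and put $b:=\Delta-\theta$. Note that $b+\theta<P$. We take
\begin{equation}\label{longweight}
\alpha:=\begin{cases}
\kappa&\text{on }[nP,nP+b],\ n\ge0,\\
1/(K\theta)&\text{on }[nP-\theta,nP),\ n\ge1\text{ odd},\\
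0&\text{elsewhere}.
\end{cases}
\end{equation}
Every interval of length $T$ contains a whole burst $[nP,nP+b]$, so this weight is $\kappa$-admissible for large $\kappa$. Initially, all $u_i$ vanish on $[-2P,-P-\theta]$, equal $1$ on $[-P,0]$, and are affine in between.

\begin{lem}\label{long}
There is $c_1>0$ such that the following holds for all large $\kappa$. If $n\ge1$ is odd, $n\le c_1e^{k'\kappa b}$, and \eqref{R} holds on $[0,(n+1)P]$, then
$$u_2(nP)-u_1(nP)\ge\chi,\qquad\int_{(n-1)P}^{(n+1)P}(u_2-u_1)\ge\frac{\theta\chi}4 .$$
\end{lem}
\begin{proof}
Let $\ell:=e^{-k'\kappa b}$. We first prove that, for $-2\le l\le n$,
\begin{equation}\label{profile}
|u_i(lP+r)-\xi_l|\le(l+2)\ell+e^{-k'\kappa r},\qquad\forall r\in[0,P-\theta].
\end{equation}
For $l<0$ the left-hand side vanishes. Let $l\ge0$, and assume \eqref{profile} for $l-2$. For $r\in[0,b]$ we have $W(lP+r)\subset[(l-2)P+r,(l-1)P-\theta]$. Hence, by \eqref{dens},
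$$|\bar u_i(lP+r)-\xi_l|\le l\ell+\frac{C_0}{k'\kappa}e^{-k'\kappa r}.$$
For large $\kappa$ we have $k'\le k(1-C_0/(k'\kappa))$. Then $z(r):=l\ell+e^{-k'\kappa r}$ satisfies $z(0)\ge1$ and $\dot z\ge\kappa a_i(|\bar u_i-\xi_l|-z)$. Comparison with \eqref{relax} gives $|u_i(lP+r)-\xi_l|\le z(r)$ on $[0,b]$. Afterwards $u_i$ is constant as long as $\alpha=0$, and stays within $z(b)=(l+1)\ell$ of $\xi_l$. This proves \eqref{profile}.

Now $\xi_n=1$, and we have just seen that $u_i(nP-\theta)\le n\ell$. For $t\in[nP-\theta,nP]$ we have $W(t)\subset[(n-2)P-\theta,(n-1)P-\theta]$. So \eqref{profile} and \eqref{dens} give
$$|\bar u_i(t)-1|\le p:=C_0\theta+n\ell+\frac{C_0}{k'\kappa}.$$
If $c_1$ is small and $\kappa$ is large, then $p\le\chi/2$, and Lemma \ref{lag} yields
$$(u_2-u_1)(nP-\theta+r)\ge\frac{3\chi r}{\theta}-\chi,\qquad\forall r\in[0,\theta].$$
This gives the first assertion, and it shows that $[nP-\theta,nP]$ contributes at least $\theta\chi/2$ to the integral. By \eqref{profile}, and since $\alpha=0$ on $[(n+1)P-\theta,(n+1)P)$, the rest of $[(n-1)P,(n+1)P]$ contributes at most $2P(n+2)\ell+2/(k'\kappa)$ in absolute value. This is at most $\theta\chi/4$ for small $c_1$ and large $\kappa$.
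\end{proof}

\begin{proof}[Proof of Theorem \ref{rates}(ii)]
Proposition \ref{lower} gives $\liminf\kappa^{-1}\ln\mu(\kappa)\ge-K\Delta$. Let $n$ be the largest odd integer not exceeding $c_1e^{k'\kappa b}$, and take $\varepsilon$ so small that \eqref{R} holds on $[0,(n+1)P]$. By Lemma \ref{long}, $d_V(nP)\ge\chi F_0$. Hence $\mu(\kappa)\le\ln(2/\chi)/(nP)$, and
$$\limsup_{\kappa\to\infty}\frac{\ln\mu(\kappa)}\kappa\le-k'(\Delta-\theta).$$
Since $\psi$ is continuous and nonconstant and $\psi(0)=K$, we can choose $r_0$ with $\psi(r_0)$ smaller than $K$ and arbitrarily close to it. Choosing then $\iota$, $k-k'$ and $\theta$ small, we bring $k'(\Delta-\theta)$ arbitrarily close to $K\Delta$.
\end{proof}

\begin{oss}
This construction does not use $\inf\psi>0$, and it fits the exact setting of \cite{Cont}. Indeed, for large $\kappa$ the weight \eqref{longweight} divided by $\kappa$ takes values in $[0,1]$ and satisfies \eqref{PE} with $\tilde\alpha=\Delta/2$. Consider, for example, the classical influence function $K(1+r^2)^{-\gamma}$ with $0<\gamma\le1/2$, and let $N\ge3$ and $\tau_2<2\tau_1$. Then a flocking rate valid for all such weights and all initial data in a fixed ball about the origin cannot exceed $e^{-K\Delta+o(K)}$ as $K\to\infty$. So an exponential factor as in \eqref{oldrate} is unavoidable below the threshold.
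\end{oss}

\begin{proof}[Proof of Theorem \ref{size}]
Here $\inf\psi>0$. The upper bound follows from Proposition \ref{lower} by integrating \eqref{optimal}.

For the lower bound, take $\iota$ small, and then $r_0>1$ so large that $|\psi(r)-\psi_\infty|\le\iota/2$ for all $r\ge r_0-1$. Then $k\ge\psi_\infty-3\iota/2$, so we can arrange $k'b>c$. Fix $\varepsilon$ such that $\varepsilon(2P+\tau_2)\le1$ and $|\psi-\psi(0)|\le\iota$ on $[0,\varepsilon\tau_2]$. The initial datum is now fixed, independently of $\kappa$. The agents $2,\dots,N$ have the same data, so there is a solution, with the weight \eqref{longweight}, in which they coincide at all times. It is obtained by solving the reduced system for the agents $1$ and $2$.

Let $n$ be odd, and suppose that $x_2-x_1\ge r_0$ at time $(n-1)P$. For $t\in[(n-1)P,(n+1)P]$ and $s\in W(t)$, the distance $|x_i(t)-x_j(s)|$ is at least $r_0-1$ if exactly one of $i,j$ equals $1$, and at most $\varepsilon\tau_2$ if $i,j\ge2$. So \eqref{R} holds on this interval. By induction on the odd integers $n\le c_1e^{k'\kappa b}$, Lemma \ref{long} gives
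$$x_2((n+1)P)-x_1((n+1)P)\ge r_0+\frac{n+1}2\cdot\frac{\varepsilon\theta\chi}4 .$$
For the largest such $n$, the right-hand side exceeds $e^{c\kappa}$ when $\kappa$ is large.
\end{proof}

\end{document}
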